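\documentclass[11pt, reqno, oneside]{amsart}

\usepackage{enumerate, amssymb}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\ev}{\mathrm{E}}
\newcommand{\prob}{P}
\newcommand{\op}{o_P}
\newcommand{\pto}{\overset{\mathrm{P}}{\to}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title[Placebo inference by the method of moments]{Validity of placebo inference with clusters\\ by the method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I give a short proof of Hagemann's theorem that the placebo test for a cluster-level treatment has asymptotically exact size and is consistent. The assumptions are those of the original: the numbers of treated and untreated clusters diverge at the same rate, and the scaled estimation errors of the clusters are, up to negligible remainders, independent and centered, with bounded moments of some order above two and non-vanishing average variance. The proof does not derive the limit of the permutation distribution. It shows directly that the $m$-th moment of the $p$-value tends to $1/(m+1)$ under the null. Power follows from a deterministic bound on the $p$-value. The only limit theory applied to the data is the law of large numbers and the central limit theorem for independent variables.
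\end{abstract}

\maketitle

\section{Introduction}
Policies are often introduced in entire states, schools, or villages, so that their effects can be measured only by comparing treated with untreated clusters. The placebo test of \citet{hagemann2018} computes one estimate per cluster, takes the difference between the treated and untreated averages, and ranks it among the variance-adjusted differences obtained from all other choices of treated clusters. Because clusters may be heterogeneous, the estimates are not exchangeable and the classical justification of permutation tests does not apply. The main result of that paper (Theorem~3.3) is that the test nevertheless has asymptotically correct size and is consistent, provided both groups of clusters grow at the same rate and the estimates satisfy the independence, moment, and remainder conditions in Assumption~\ref{as:decom} below. In this paper, I prove that result under the same conditions with little more than is needed for the ordinary two-sample $t$ test.

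The argument rests on the following observation. The $m$-th moment of the $p$-value is the probability that the actual statistic is the smallest in a group consisting of itself and $m$ placebo statistics chosen at random. Once the $m$ placebo assignments are fixed, all members of this group are, up to a common factor, $t$ statistics built from essentially independent variables. For most choices they are nearly uncorrelated. They therefore behave like $m+1$ independent standard normal variables, and the first is the smallest with probability close to $1/(m+1)$. These are the moments of the uniform distribution, which settles size. For power, the analysis-of-variance identity shows that the $p$-value is small whenever the actual $t$ statistic and the number of clusters are large, whatever the data. Both parts use a single fact about permutations, the variance formula for sampling without replacement.

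The existing proofs that I know of first find the limit of the permutation distribution and then pass to its quantiles. \citet{hagemann2018} does so with a conditional central limit theorem of \citet{janssen2005}, which continues work of \citet{neuhaus1993} and \citet{janssen1997} on studentized permutation tests. The proof also needs a conditional Slutsky lemma and an analysis of the randomly permuted variance estimator, once under the null and again under the alternative. Substituting the finite-population central limit theorem of \citet{hajek1960} \citep[see][]{liding2017} changes the theorem that is quoted but leaves the other steps in place. A second route verifies the condition of \citet{hoeffding1952} that two randomly permuted statistics are asymptotically independent. \citet{chungromano2013} take this route for two iid samples and general parameters, with the help of coupling and contiguity; see \citet{ritzwolleretal2024} for a survey. The proof below needs no permutational central limit theorem, conditional weak convergence, coupling, or convergence of quantiles. It also treats actual and placebo statistics with one and the same lemma.

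The second route is the closest to this paper, and I borrow from it. Studying several permuted statistics jointly is Hoeffding's idea. Holding the permutations fixed to obtain independent summands appears in the two-sample analysis of \citet[Section~15.2]{lehmannromano2005}. \citet{buecherkojadinovic2019} show that joint convergence of a statistic and its replicates to independent copies is equivalent to bootstrap consistency, and deduce the validity of tests. Ranking a statistic among finitely many random permutations goes back to \citet{dwass1957}, the analysis-of-variance identity was used for permutation tests by \citet{pitman1937}, and bounding power through permutation moments is a familiar device \citep[see, e.g.,][]{kimetal2022}. What I add is the shortcut through the moments of the $p$-value and the resulting complete proof for heterogeneous clusters.

Section~\ref{s:alg} describes the test, Section~\ref{s:asymptotics} states the assumption and the theorem, and Section~\ref{s:conc} concludes. Two lemmas are stated in Appendix~\ref{s:tech}, and everything is proved in Appendix~\ref{s:proofs}.

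Throughout, $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set, $\ave$ is the unweighted average over a finite set, and $\leadsto$ is weak convergence. Limits are taken as $n\to\infty$. I write $x\lesssim y$ if $x\leq Cy$ for all large $n$, where $C$ does not depend on $n$, on the cluster, or on the assignment of treatment.

\section{The placebo test with cluster-level estimates}\label{s:alg}
A sample of size $n$ consists of $q=q_1+q_0$ clusters, of which the first $q_1\geq 2$ are treated and the remaining $q_0\geq 2$ are not. Cluster $k$ supplies an estimate $\hat\theta_k$ of $\theta_1=\theta_0+\beta$ if it is treated and of $\theta_0$ otherwise. Let $\hat\theta=(\hat\theta_1,\dots,\hat\theta_q)'$. The numbers of clusters and everything built from them depend on $n$, which is mostly left out of the notation. The problem is to test $\beta=0$ against $\beta>0$.

Call $a\in\mathbb{R}^q$ an \emph{assignment} if $q_1$ of its entries equal $1/q_1$ and the others equal $-1/q_0$. Let $\A$ be the set of all $\binom{q}{q_1}$ assignments and let $a^*$ be the actual one, whose first $q_1$ entries are positive. An assignment splits the clusters into $G_1=\{k:a_k>0\}$ and $G_0=\{k:a_k<0\}$. If $\bar x_g$ is the mean of $x\in\mathbb{R}^q$ over $G_g$, then $a'x=\bar x_1-\bar x_0$. The squared standard error of this difference and its $t$ statistic are
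\[
S_a^2(x)=\sum_{g\in\{0,1\}}\frac{1}{q_g(q_g-1)}\sum_{k\in G_g}(x_k-\bar x_g)^2
\qquad\text{and}\qquad
t_a(x)=\frac{a'x}{S_a(x)}.
\]
In this notation, Algorithm~2.5 of \citet{hagemann2018} reads as follows.

\begin{algorithm}[Placebo test]\label{al:placebo}
Let $T_n=(a^*)'\hat\theta$ and, for each $a\in\A$, let $T_{n,a}=t_a(\hat\theta)\,S_{a^*}(\hat\theta)$. Arrange the $T_{n,a}$ in increasing order and let $c_{n,\alpha}$ be the one in position $\lceil|\A|(1-\alpha)\rceil$. Reject if $T_n>c_{n,\alpha}$.
\end{algorithm}

\begin{remarks}
(i)~The test rejects if and only if at least $|\A|(1-\alpha)$ of the $T_{n,a}$ lie strictly below $T_n$. Hence, as Hagemann notes, $T_n>c_{n,\alpha}$ is equivalent to $\hat p_n\leq\alpha$, where
\begin{equation}\label{eq:pval}
\hat p_n=\ave_{a\in\A}1\{T_{n,a}\geq T_n\}.
\end{equation}

(ii)~If $S_a(\hat\theta)=0$, then $t_a(\hat\theta)$ and $T_{n,a}$ may be defined by any measurable convention. The proofs do not depend on the choice.
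\end{remarks}

\section{Assumptions and main result}\label{s:asymptotics}
The following conditions are those of Assumption~3.1 in \citet{hagemann2018}.

\begin{assumption}\label{as:decom}
For constants $\theta_1,\theta_0$ and a sequence $\nu_n\to\infty$,
\[
\nu_n(\hat\theta_k-\theta_{1\{k\leq q_1\}})=Z_{n,k}+R_{n,k},\qquad 1\leq k\leq q,
\]
and the following hold: {\upshape (i)}~$\min\{q_1,q_0\}\to\infty$ and $q_1/q\to\lambda\in(0,1)$; {\upshape (ii)}~$\ev Z_{n,k}=0$; {\upshape (iii)}~$\sup_{n,k}\ev|Z_{n,k}|^r<\infty$ for some $r>2$; {\upshape (iv)}~$Z_{n,1},\dots,Z_{n,q}$ are independent; {\upshape (v)}~$q^{-1}\sum_{k=1}^q\var Z_{n,k}$ is bounded away from zero; {\upshape (vi)}~$\sum_{k=1}^q|R_{n,k}|=\op(\sqrt q)$.
\end{assumption}

Conditions (ii)--(vi) make no reference to which clusters are treated. Under the null, every fixed placebo assignment is thus as good as the actual one, and whatever can be proved about the actual $t$ statistic holds for the placebo statistic as well. This symmetry drives the proof of the main result, Theorem~3.3 of \citet{hagemann2018}.

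\begin{theorem}\label{t:main}
Let Assumption~\ref{as:decom} hold and let $\alpha\in(0,1)$.
\begin{enumerate}[\upshape (i)]
\item If $\beta=0$, then $\hat p_n\leadsto\mathrm{Uniform}(0,1)$ and $\prob(T_n>c_{n,\alpha})\to\alpha$.
\item If $\beta>0$, then $\hat p_n\pto0$ and $\prob(T_n>c_{n,\alpha})\to1$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i)~The proof of part (ii) uses only that $\beta\nu_n\sqrt q\to\infty$. It therefore also covers effects $\beta=\beta_n$ that shrink more slowly than $1/(\nu_n\sqrt q)$.

(ii)~Tests against $\beta<0$ are obtained by applying the theorem to $-\hat\theta$.
\end{remarks}

The same argument gives Corollary~3.4 of \citet{hagemann2018}, according to which the variance adjustment can be dropped in asymptotically balanced designs.

\begin{corollary}\label{c:balanced}
If Assumption~\ref{as:decom} holds with $\lambda=1/2$, then Theorem~\ref{t:main} remains true when $c_{n,\alpha}$ and $\hat p_n$ are computed with $a'\hat\theta$ in place of $T_{n,a}$.
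\end{corollary}

\section{Conclusion}\label{s:conc}
Under Assumption~\ref{as:decom}, the size and consistency of the placebo test follow from the usual asymptotics of the two-sample $t$ statistic and one variance formula. The limit of the permutation distribution is not needed, because the moments of the $p$-value can be computed directly. The argument requires the number of clusters to diverge and says nothing about size when that number is fixed.

\appendix

\section{Technical results}\label{s:tech}
I use three textbook facts. In the first two, the variables $X_{n,1},\dots,X_{n,N}$ are independent for each $n$, and $N=N_n\to\infty$.
\begin{enumerate}[(a)]
\item \emph{Law of large numbers.} If $\sup_{n,k}\ev|X_{n,k}|^s<\infty$ for some $s>1$, then $N^{-1}\sum_k(X_{n,k}-\ev X_{n,k})\pto0$.
\item \emph{Lyapunov's theorem.} If the $X_{n,k}$ are centered vectors of fixed dimension with $\sum_k\var X_{n,k}\to I$ and $\sum_k\ev|X_{n,k}|^r\to0$ for some $r>2$, then $\sum_kX_{n,k}\leadsto\mathrm{N}(0,I)$ \citep[a special case of][Proposition~2.27]{vandervaart1998}.
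\item \emph{Method of moments.} If $0\leq U_n\leq1$ and $\ev U_n^m\to1/(m+1)$ for every integer $m\geq1$, then $U_n\leadsto\mathrm{Uniform}(0,1)$, because polynomials are dense in $C[0,1]$.
\end{enumerate}

The first lemma is the variance formula for sampling without replacement. Every assignment has the same squared length $\kappa=1/q_1+1/q_0$.

\begin{lemma}\label{l:var}
For $x\in\mathbb{R}^q$ with overall mean $\bar x$, let $V(x)=\sum_{k=1}^q(x_k-\bar x)^2$. Then
\[
\ave_{a\in\A}\,(a'x)^2=\frac{\kappa V(x)}{q-1}.
\]
\end{lemma}

The second lemma is the asymptotic normality of the two-sample $t$ statistic, stated for several nonrandom assignments at once. Let $Z$ and $R$ be the vectors with entries $Z_k=Z_{n,k}$ and $R_k=R_{n,k}$, and let $Y=Z+R$ and $\sigma_k^2=\var Z_k$. The variance of $a'Z$ and its correlation with $b'Z$ are
\[
v_a^2=\sum_{k=1}^q a_k^2\sigma_k^2
\qquad\text{and}\qquad
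\rho(a,b)=\frac{1}{v_av_b}\sum_{k=1}^q a_kb_k\sigma_k^2.
\]
Conditions (i), (iii), and (v) of Assumption~\ref{as:decom} give
\begin{equation}\label{eq:orders}
1/q\leq|a_k|\lesssim 1/q,\qquad \kappa\lesssim 1/q,\qquad \sigma_k^2\lesssim1,\qquad 1/q\lesssim v_a^2\lesssim 1/q.
\end{equation}

\begin{lemma}\label{l:clt}
Let Assumption~\ref{as:decom} hold and fix $m\geq0$. For each $n$, let $a^0,\dots,a^m\in\A$ be nonrandom, and suppose $\rho(a^i,a^j)\to0$ for all $i\neq j$. Then $S_{a^j}(Y)/v_{a^j}\pto1$ for each $j$ and
\[
\bigl(t_{a^0}(Y),\dots,t_{a^m}(Y)\bigr)\leadsto\mathrm{N}(0,I_{m+1}).
\]
\end{lemma}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:var}]
By symmetry, the matrix $\ave_a aa'$ is constant on the diagonal and constant off it. It annihilates the vector of ones, so it is a multiple of the centering matrix, whose quadratic form is $V$ and whose trace is $q-1$. Its own trace is $\kappa$, so the multiple is $\kappa/(q-1)$.
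\end{proof}

\begin{proof}[Proof of Lemma \ref{l:clt}]
Let $a$ be one of the $a^j$. By (a), applied to $Z_k$ and $Z_k^2$, the sample variance of $Z$ over $G_g$ is $q_g^{-1}\sum_{k\in G_g}\sigma_k^2+\op(1)$. Dividing by $q_g$ and summing over $g$ gives $S_a^2(Z)=v_a^2+\op(1/q)$. Because $S_a$ is a seminorm and $S_a(R)\lesssim|R|/q$,
\[
|S_a(Y)-S_a(Z)|+|a'Y-a'Z|\leq S_a(R)+|a'R|\lesssim\frac1q\sum_{k=1}^q|R_k|=\op(q^{-1/2}).
\]
In view of \eqref{eq:orders}, this yields $S_a(Y)/v_a\pto1$ and $a'Y/v_a=a'Z/v_a+\op(1)$.

By Slutsky's lemma, it remains to find the limit of the vector with entries $(a^j)'Z/v_{a^j}$. This vector is the sum of the independent centered vectors
\[
X_k=Z_k\,(a^0_k/v_{a^0},\dots,a^m_k/v_{a^m})',\qquad 1\leq k\leq q.
\]
Its covariance matrix has entries $\rho(a^i,a^j)$ and thus tends to $I_{m+1}$. By \eqref{eq:orders}, $|X_k|\lesssim|Z_k|/\sqrt q$, so $\sum_k\ev|X_k|^r\lesssim q^{1-r/2}\to0$. Now apply (b).
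\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Because $T_n>c_{n,\alpha}$ is equivalent to $\hat p_n\leq\alpha$, only the claims about $\hat p_n$ need proof.

(i)~Fix $m\geq1$ and set $a^0=a^*$. For $\ba=(a^1,\dots,a^m)\in\A^m$, let $B(\ba)$ be the event that $T_{n,a^j}\geq T_n$ for all $1\leq j\leq m$. Multiplying out the $m$-th power of \eqref{eq:pval} gives
\begin{equation}\label{eq:moment}
\ev\,\hat p_n^{\,m}=\ave_{\ba\in\A^m}\prob\bigl(B(\ba)\bigr).
\end{equation}
Call $\ba$ \emph{good} if $\sum_{0\leq i<j\leq m}\rho(a^i,a^j)^2\leq q^{-1/2}$. This property does not involve the data.

Almost all tuples are good. Indeed, fix $b\in\A$ and let $x_k=b_k\sigma_k^2$, so that $\rho(a,b)=a'x/(v_av_b)$ and $V(x)\leq|x|^2\lesssim1/q$. Lemma~\ref{l:var} and \eqref{eq:orders} give
\[
\ave_{a\in\A}\rho(a,b)^2\lesssim q^2\ave_{a\in\A}\,(a'x)^2=\frac{q^2\kappa V(x)}{q-1}\lesssim\frac1q
\]
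uniformly in $b$. Apply this with $(a,b)=(a^j,a^i)$ for each $i<j$. By Markov's inequality, the fraction of tuples that are not good is $O(q^{-1/2})$.

Now take any nonrandom sequence of good tuples, one for each large $n$. Under the null, $\hat\theta$ differs from $Y/\nu_n$ by a constant vector. By Lemma~\ref{l:clt}, the standard errors $S_{a^j}(\hat\theta)=S_{a^j}(Y)/\nu_n$, $0\leq j\leq m$, are all positive with probability tending to one. When they are, $B(\ba)$ occurs if and only if $t_{a^0}(Y)\leq t_{a^j}(Y)$ for all $j$. The same lemma shows that these $m+1$ statistics converge jointly to independent standard normal variables. Such variables have no ties almost surely, and each is equally likely to be the smallest. Hence $\prob(B(\ba))\to1/(m+1)$.

This applies in particular to the good tuple for which $\prob(B(\ba))$ is farthest from $1/(m+1)$. Therefore \eqref{eq:moment} implies
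\[
\Bigl|\ev\,\hat p_n^{\,m}-\frac1{m+1}\Bigr|\leq\max_{\ba\text{ good}}\Bigl|\prob\bigl(B(\ba)\bigr)-\frac1{m+1}\Bigr|+O(q^{-1/2})\to0,
\]
and (c) proves part (i).

(ii)~Let $\tau=t_{a^*}(\hat\theta)$. The vector $\hat\theta-Y/\nu_n$ equals $\theta_0+\beta$ on the treated clusters and $\theta_0$ on the others, so $S_{a^*}(\hat\theta)=S_{a^*}(Y)/\nu_n$. By Lemma~\ref{l:clt} with $m=0$, this is positive with probability tending to one, and
\[
\tau=\frac{\beta\nu_n}{S_{a^*}(Y)}+t_{a^*}(Y)=\frac{\beta\nu_n}{v_{a^*}}\bigl(1+\op(1)\bigr)+O_P(1)\pto\infty
\]
because $v_{a^*}\lesssim q^{-1/2}$. I may thus work on the event that $S_{a^*}(\hat\theta)>0$ and $\tau>0$, where also $V(\hat\theta)>0$.

For every $a\in\A$ and $x\in\mathbb{R}^q$, splitting the total sum of squares into its parts between and within groups gives
\begin{equation}\label{eq:anova}
V(x)=\frac{(a'x)^2}{\kappa}+\sum_{g\in\{0,1\}}\sum_{k\in G_g}(x_k-\bar x_g)^2\leq\frac{(a'x)^2}{\kappa}+q^2S_a^2(x).
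\end{equation}
If $T_{n,a}\geq T_n$, then either $S_a(\hat\theta)=0$ or $t_a(\hat\theta)\geq\tau$. In both cases $S_a^2(\hat\theta)\leq(a'\hat\theta)^2/\tau^2$. Consequently, every $a\in\A$ satisfies
\begin{equation}\label{eq:indicator}
1\{T_{n,a}\geq T_n\}\,V(\hat\theta)\leq(a'\hat\theta)^2\Bigl(\frac1\kappa+\frac{q^2}{\tau^2}\Bigr).
\end{equation}
Average over $a$, apply Lemma~\ref{l:var}, and cancel $V(\hat\theta)$ to obtain
\[
\hat p_n\leq\frac{1+\kappa q^2/\tau^2}{q-1}\lesssim\frac1q+\frac1{\tau^2}\pto0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:balanced}]
If $\lambda=1/2$, then $q|a_k|\to2$ uniformly in $a$ and $k$, and so $v_a/v_{a^*}\to1$ uniformly in $a$. Under the null and along any sequence of good tuples, Lemma~\ref{l:clt} then shows that the variables $\nu_n(a^j)'\hat\theta/v_{a^*}=(a^j)'Y/v_{a^*}$, $0\leq j\leq m$, converge jointly to $\mathrm{N}(0,I_{m+1})$. The rest of the proof of part (i) is unchanged. For part (ii), \eqref{eq:anova} with $a=a^*$ gives $V(\hat\theta)\leq T_n^2(1/\kappa+q^2/\tau^2)$. Because $T_n>0$ on the event considered there, \eqref{eq:indicator} holds with $a'\hat\theta$ in place of $T_{n,a}$, and the conclusion follows as before.
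\end{proof}

\end{document}
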